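# Tight Bounds on Reducing a Class of Composite Functions to Multiplicative and Quasiconcave Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuno's outer approximation method globally minimizes $f\circ g$, where $g:\mathbb R^n\to\mathbb R^p$ is convex and $f$ is coordinatewise increasing. We determine how far this objective can be reduced to the two forms it generalizes, when the convex functions may be chosen anew. Let $p\ge2$ be fixed, let $f$ and the components of $g$ be 1-Lipschitz, and suppose $f\circ g$ is to be reproduced within a small $\epsilon$ on the unit ball. In the worst case, a nondecreasing function of a product needs $\Theta(\min\{n,\epsilon^{-(p-1)}\})$ positive convex factors. A nondecreasing, 1-Lipschitz, quasiconcave outer function needs $\Theta(\min\{n,1+1/(\epsilon\log L)\})$ convex $L$-Lipschitz arguments, for every $L\ge\epsilon^{-2}$. For fixed $n$, using fewer than $n$ such arguments can force $L$ to be exponential in $1/\epsilon$, even if $p=2$ and the data are analytic. We also give a polynomial with $p=2$ whose smallest exact quasiconcave representation has $n$ arguments.

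**Key words:** Global optimization, composite function, multiplicative program, concavification, low-rank nonconvexity, lower bound.

## 1. Introduction

A product of $p$ positive convex functions of $n$ variables can be minimized globally by working in a space of dimension $p$ [3, 5]. Tuy [13] placed this fact in a theory of low-rank problems, which covers increasing quasiconcave functions of convex functions. Kuno [4] then removed quasiconcavity. His algorithm minimizes $f\circ g$ for any convex $g$ and any continuous increasing $f$. It gives up polyhedral relaxations and uses unions of rectangles. Such sets later became the polyblocks of monotonic optimization [14], and the resulting algorithms are still being refined [9].

A natural way to improve on [4] would be to rewrite $f\circ g$ in one of the older forms, with a few new convex functions, and return to cutting planes. There is reason to expect that this can be done. If $f$ is twice continuously differentiable with a positive gradient on a compact rectangle, then it becomes concave in the variables $e^{\lambda y_j}$ for large $\lambda$, and the functions $e^{\lambda g_j}$ are again convex. This is the concavification method of Li et al. [7] and Sun et al. [12]; see [11, 15] for extensions. The classical obstructions concern additive representations in *given* criteria [1, 10], or transformations of a *single* function [2]. To our knowledge, no lower bounds have been proved when both the convex functions and their number are free.

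We will give such bounds, together with matching constructions. The first two results below concern 1-Lipschitz data, a fixed $p\ge2$ and a small uniform error $\epsilon$ on the unit ball.

(i) *A multiplicative reformulation needs $\Theta(\min\{n,\epsilon^{-(p-1)}\})$ factors in the worst case*, however badly scaled the factors may be (Theorem 3.4).

(ii) *A nondecreasing, quasiconcave, 1-Lipschitz outer function needs $\Theta(\min\{n,1+1/(\epsilon\log L)\})$ convex $L$-Lipschitz arguments in the worst case*, if $L\ge\epsilon^{-2}$ (Theorem 4.5). For fixed $n$, there are analytic instances with $p=2$ on which any number of arguments below $n$ forces $L\ge e^{c_n/\epsilon}$ (Theorem 4.6). The exponential scaling in the concavification method is therefore unavoidable if the dimension is to be reduced at all.

(iii) *If no error is allowed, a polynomial with $p=2$ can need exactly $n$ arguments*, for outer functions that are continuous, nondecreasing and quasiconcave on an open rectangle (Theorem 5.2).

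In Section 2, we will define the reformulations and show that $n+1$ convex functions always suffice. Sections 3 and 4 treat the multiplicative and quasiconcave forms. In Section 5, we will turn to exact representations.

## 2. Reformulations in the $q$-Dimensional Space

Let $X$ be the Euclidean unit ball of $\mathbb R^n$, let $p\ge2$ and let $0<\epsilon\le1/2$. We write $e^j$ for the $j$th unit vector and $\mathbf 1$ for the vector of ones. Convexity of maps, monotonicity and vector inequalities are understood coordinatewise.

Let $\mathcal C(p,n)$ be the class of functions $F=f\circ g$ on $X$ such that

- $g:\mathbb R^n\to\mathbb R^p$ is convex and its components are 1-Lipschitz on $X$;
- $f:\mathbb R^p\to\mathbb R$ is nondecreasing and 1-Lipschitz in the maximum norm.

Every such $F$ is 1-Lipschitz. In proving upper bounds we translate $g$ so that $g(X)\subset[-1,1]^p$.

Let $h:\mathbb R^n\to\mathbb R^q$ be any convex map, $q\ge1$. We call $\theta(h_1\cdots h_q)$ a *multiplicative $\epsilon$-reformulation* of $F$ if the $h_k$ are positive on $X$, $\theta$ is nondecreasing and

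$$|F(x)-\theta(h_1(x)\cdots h_q(x))|\le\epsilon,\qquad x\in X. \tag{2.1}$$

We call $\Phi\circ h$ a *quasiconcave $(\epsilon,L)$-reformulation* of $F$ if the $h_k$ are $L$-Lipschitz on $X$, if $\Phi$ is nondecreasing, quasiconcave and 1-Lipschitz in the maximum norm on a rectangle containing $h(X)$, and if

$$|F(x)-\Phi(h(x))|\le\epsilon,\qquad x\in X. \tag{2.2}$$

Conditions (2.1) and (2.2) say exactly that the optimal value is preserved within $\epsilon$ on every nonempty compact convex subset of $X$. Let $M(p,n,\epsilon)$ and $Q(p,n,\epsilon,L)$, respectively, be the least $q$ such that every $F\in\mathcal C(p,n)$ has a reformulation of the given kind with at most $q$ components.

In [4], $f$ is strictly increasing. This does not affect the orders of our bounds, because a convex combination of $f$ with the mean $\bar y=p^{-1}\sum_jy_j$ is strictly increasing and changes $F$ as little as we wish.

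We first use the standard quadratic envelopes (see [6]) to obtain reformulations that do not reduce the dimension.

**Lemma 2.1.** *We have $M(p,n,\epsilon)\le n+1$. If $L\ge(n+1)/(2\epsilon)$, then $Q(p,n,\epsilon,L)\le n+1$.*

*Proof:* Let $C=1/(4\epsilon)$. Since $F$ is 1-Lipschitz and $r-Cr^2\le\epsilon$ for all $r$, both

$$F^+(x)=\max_{b\in X}\{F(b)-C\|x-b\|^2\},\qquad F^-(x)=\min_{b\in X}\{F(b)+C\|x-b\|^2\}$$

are within $\epsilon$ of $F$ on $X$.

The function $F^++C\sum_i(x_i+2)^2$ is a maximum of affine functions, so its exponential is convex. Since $C\ge1/2$, each $\exp(-C(x_i+2)^2)$ is convex for $x_i\ge-1$, and we continue it affinely below $-1$. The product of these $n+1$ functions equals $\exp F^+$ on $X$. Take $\theta=\log$.

Next let $v^0,\dots,v^n$ be the vertices of a regular simplex circumscribed about $X$, so that $\|v^i\|=n$. Let $\alpha_i(b)$ be the barycentric coordinates of $b\in X$, and put

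$$h_i(x)=C(\|x\|^2-2\langle v^i,x\rangle),\qquad \Phi(z)=\min_{b\in X}\Big\{F(b)+C\|b\|^2+\sum_i\alpha_i(b)z_i\Big\}.$$

Then $\Phi\circ h=F^-$. The function $\Phi$ is concave, nondecreasing and 1-Lipschitz, and $h_i$ is $2C(n+1)$-Lipschitz on $X$. □

These constructions rely on cancellation: in every direction, some $h_k$ decreases. With fewer functions there are directions without cancellation. All our lower bounds start from this observation.

**Lemma 2.2.** *Let $a^k$ be a subgradient of $h_k$ at $x$ for $k=1,\dots,q$. Every subspace $V$ of dimension at least $q$ contains a unit vector $u$ with $\langle a^k,u\rangle\ge0$ for all $k$. In particular, $h(x+tu)\ge h(x)$ for $t\ge0$.*

*Proof:* The linear map $u\mapsto(\langle a^k,u\rangle)_k$ from $V$ to $\mathbb R^q$ either has a nonzero kernel or is bijective. Normalize a nonzero vector of the kernel in the first case, and the preimage of $\mathbf 1$ in the second. □

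## 3. Reduction to Multiplicative Programs

Let $\Lambda=\{b\in\mathbb Z^p\mid\sum_jb_j=0\}$. For a mesh size $\delta>0$ and $b\in\Lambda$, define

$$z_b(y)=\max_j\,(y_j-\delta b_j).$$

The entries of $(y-\bar y\mathbf 1)/\delta$ sum to zero, and they can be rounded up or down so that this remains true. Hence for every $y\in\mathbb R^p$ there is $b\in\Lambda$ with

$$\|y-\bar y\mathbf 1-\delta b\|_\infty\le\delta. \tag{3.1}$$

### 3.1. Construction of the factors

We discretize the criterion space, as is usual in approximation schemes (see [8]), and assign one factor to each grid line.

**Lemma 3.1.** *We have $M(p,n,\epsilon)\le(24/\epsilon+1)^{p-1}$.*

*Proof:* Let $\delta=\epsilon/4$ and $B=\{b\in\Lambda\mid\|\delta b\|_\infty\le3\}$, so that $|B|\le(24/\epsilon+1)^{p-1}$. Put $\theta_b(s)=f(\delta b+s\mathbf 1)$.

Let $y\in[-1,1]^p$. Every $b$ satisfies $y\le\delta b+z_b(y)\mathbf 1$. The vector $b$ in (3.1) belongs to $B$ and also satisfies $\delta b+z_b(y)\mathbf 1\le y+2\delta\mathbf 1$. Therefore

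$$f(y)\le\min_{b\in B}\theta_b(z_b(y))\le f(y)+2\delta. \tag{3.2}$$

Here $z_b(y)\in[-4,4]$. On this interval, approximate $\theta_b$ within $\delta$ by a $C^2$ function $\tilde\theta_b$ with a positive derivative. Let $\lambda=\delta^{-1}\log|B|$ and $\psi_b=-\exp(-\lambda\tilde\theta_b)$. Since $\psi_b'>0$, we can choose $\mu>0$ with $\psi_b''+\mu(\psi_b')^2\ge0$ on $[-4,4]$ for all $b\in B$. Then $\exp(\mu\psi_b)$ is convex and increasing there, and we continue it affinely outside.

The functions $h_b=\exp(\mu\psi_b)\circ z_b\circ g$ are convex, and positive on $X$. For the increasing function $\theta(v)=-\lambda^{-1}\log(-\mu^{-1}\log v)$ on $(0,1)$, we have

$$\theta\Big(\prod_{b\in B}h_b\Big)=-\frac1\lambda\log\sum_{b\in B}\exp\big(-\lambda\,\tilde\theta_b\circ z_b\circ g\big).$$

This is within $\delta$ of $\min_b\tilde\theta_b\circ z_b\circ g$, and hence within $4\delta$ of $F$. □

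By (3.2), minimizing the $|B|$ convex functions $z_b\circ g$ one at a time already solves the original problem within $\epsilon$. The reformulation thus has as many factors as a plain grid search has subproblems. We now show that, for large $n$, this order cannot be improved.

### 3.2. A staircase function

Let $m=\lfloor n/p\rfloor$, and let $V_1,\dots,V_p$ be mutually orthogonal subspaces of dimension $m$. Let $g_j(x)$ be the norm of the projection of $x$ onto $V_j$. Put

$$\eta=3\epsilon,\qquad\delta=(4p+6)\eta,\qquad\rho=\frac1{2p},$$

and define

$$f(y)=\min_{b\in\Lambda}z_b(y),\qquad F=f\circ g\in\mathcal C(p,n). \tag{3.3}$$

The level sets of $f$ are regular staircases. For every $s\in\mathbb R$,

$$f(s\mathbf 1+\delta b)=s\ \text{ if } b\in\Lambda,\qquad f(s\mathbf 1+\delta b)\ge s+\tfrac\delta2\ \text{ if } b\in\tfrac12\Lambda\setminus\Lambda, \tag{3.4}$$

$$f(s\mathbf 1-\delta e^2)\ge s,\qquad f\big(s\mathbf 1-\delta e^2+\tfrac\delta4(e^1+e^2)\big)\ge s+\tfrac\delta4. \tag{3.5}$$

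To see (3.4), note that a nonzero vector of $\frac12\Lambda$ has an entry of at least $1/2$. To see (3.5), note that for $b\in\Lambda$ the integer vector $-e^2-b$ has sum $-1$. Either it has an entry of at least 1, or it equals some $-e^j$, in which case one of its first two entries is zero.

Suppose $F$ has a multiplicative $\epsilon$-reformulation with $q\le m-1$ factors. Let $U_k=\log h_k$ and $U=\sum_kU_k$. For $t\ge0$, define the nondecreasing function

$$\omega(t)=\max\{U(x)\mid x\in X,\ F(x)\le t\}.$$

Since $\theta$ is nondecreasing and $\eta>2\epsilon$, condition (2.1) gives

$$F(x)\ge t+\eta\quad\Longrightarrow\quad U(x)>\omega(t). \tag{3.6}$$

The first step is to show that the increments of $\omega$ must decay geometrically.

**Lemma 3.2.** *If $\delta\le s\le2\rho-\delta$, then*

$$\omega(s+2\eta)-\omega(s)\le\omega(s)-\omega(s-\eta).$$

*Proof:* Choose $x\in V_1+\dots+V_p$ with $g(x)=s\mathbf 1-\delta e^2$. For $i=1,2$, apply Lemma 2.2 to $\{v\in V_i\mid v\perp x\}$, whose dimension is at least $m-1\ge q$. After scaling, we obtain $v^i$ in this subspace with

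$$h(x+v^i)\ge h(x),\qquad g(x+v^i)=g(x)+\delta e^i.$$

These points lie in $X$, since their norms are at most $2\rho\sqrt p<1$. By (3.4), $F(x+v^1)=F(x+v^2)=s$.

The midpoint $x'=x+(v^1+v^2)/2$ satisfies

$$g_i(x')^2=\tfrac34g_i(x)^2+\tfrac14(g_i(x)+\delta)^2\ge(g_i(x)+\delta/4)^2,\qquad i=1,2.$$

Hence (3.5) yields $F(x)\ge s$ and $F(x')\ge s+\delta/4\ge s+3\eta$.

For each $k$, convexity of $h_k$ gives $U_k(x')\le\max_iU_k(x+v^i)$, while $U_k(x)\le\min_iU_k(x+v^i)$. Adding all these inequalities and using (3.6), we obtain

$$\omega(s+2\eta)+\omega(s-\eta)\le U(x')+U(x)\le U(x+v^1)+U(x+v^2)\le2\omega(s).\qquad\square$$

The second step is a count of lattice points. For $b^0\in\Lambda$ and an integer $K\ge1$, let

$$A=\{b\in\Lambda\mid 0\le b_j-b^0_j\le K-1,\ j=1,\dots,p-1\}.$$

Let $A'$ consist of those midpoints of pairs in $A$ that are not in $\Lambda$. Then $|A|=K^{p-1}$ and $|A'|\le2^{p-1}|A|$.

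**Lemma 3.3.** *Every convex set $C\subset\mathbb R^p$ satisfies $|C\cap A|\le1+|C\cap A'|$.*

*Proof:* Order $C\cap A$ lexicographically. The midpoint of two consecutive points belongs to $C$ and lies strictly between them in this order. These midpoints are therefore distinct. None is in $\Lambda$, since it would then belong to $C\cap A$. □

**Theorem 3.4.** *Let $K=\lfloor1/(24p^2(p+1)(2p+3)\epsilon)\rfloor$. Every multiplicative $\epsilon$-reformulation of the function (3.3) has*

$$q\ge\min\{\lfloor n/p\rfloor,\ K^{p-1}/2\}$$

*factors. Consequently, with constants depending only on $p$,*

$$M(p,n,\epsilon)=\Theta\big(\min\{n,\epsilon^{-(p-1)}\}\big).$$

*Proof:* The second assertion follows from the first, the inequality $q\ge1$, and Lemmas 2.1 and 3.1. To prove the first, we may assume $q\le m-1$ and $K\ge1$. Then

$$pK\delta\le\frac{\rho}{2p+2},\qquad\delta\le\frac\rho{12}. \tag{3.7}$$

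Starting from $x^0=0$, use Lemma 2.2 to choose unit vectors $u^j\in V_j$ such that the points $x^j=x^{j-1}+\rho u^j$ satisfy

$$h(x^0)\le h(x^1)\le\dots\le h(x^p).$$

The convex hull of these points is the image of $\Delta=\{y\mid\rho\ge y_1\ge\dots\ge y_p\ge0\}$ under $P(y)=\sum_jy_ju^j$. For $y\in\Delta$ we have $g(P(y))=y$ and, by convexity, $h(P(y))\le h(x^p)$.

The point $y^*$ with $y_j^*=\rho(1-j/(p+1))$ has mean $\rho/2$. The simplex $\Delta$ contains every point within $\rho/(2p+2)$ of $y^*$ in the maximum norm. Choose $b^0$ for $y^*$ by (3.1). Each $b\in\operatorname{conv}A$ then satisfies

$$\|\tfrac\rho2\mathbf 1+\delta b-y^*\|_\infty\le\delta+(p-1)(K-1)\delta\le pK\delta,$$

so $\frac\rho2\mathbf 1+\delta b\in\Delta$ by (3.7). Hence the functions

$$w_k(b)=U_k(x^p)-U_k\big(P(\tfrac\rho2\mathbf 1+\delta b)\big),\qquad b\in\operatorname{conv}A,$$

are nonnegative and quasiconcave. We will show that their sum is much larger on $A$ than on $A'$.

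Let $t_i=\rho/2+i\eta$ and $d_i=\omega(t_{i+1})-\omega(t_i)\ge0$. Let $I$ be the least index with $t_I\ge\rho$. By (3.7), $I>2p+3$, and Lemma 3.2 applies at $s=t_{i+1}$ for $0\le i<I$. It gives $d_{i+1}+d_{i+2}\le d_i$. The tails $W_i=\sum_{l=i}^{I-1}d_l$ therefore satisfy

$$2W_{i+2}\le W_{i+1}+W_{i+2}\le W_i. \tag{3.8}$$

Put $T=U(x^p)-\omega(t_0)$. Since $F(x^p)=\rho\in[t_3,t_I]$, we have $\omega(t_2)<U(x^p)\le\omega(t_I)$. Thus

$$T>W_0-W_2\ge W_2\ge0.$$

By (3.4), $F=t_0$ at the points corresponding to $A$, and $F\ge t_0+\delta/2=t_{2p+3}$ at those corresponding to $A'$. Hence, by (3.6) and (3.8),

$$\sum_kw_k(b)\ge T\quad(b\in A),\qquad\sum_kw_k(b)\le W_{2p+2}\le2^{-p}T\quad(b\in A'). \tag{3.9}$$

Apply Lemma 3.3 to $C=\{b\in\operatorname{conv}A\mid w_k(b)>t\}$ and integrate over $0<t<T$. This gives

$$\sum_{b\in A}\min\{w_k(b),T\}\le T+\sum_{b\in A'}w_k(b).$$

Now sum over $k$. Since $\sum_k\min\{w_k,T\}\ge\min\{\sum_kw_k,T\}$, it follows from (3.9) that

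$$|A|\,T\le qT+2^{p-1}|A|\,2^{-p}T.$$

Therefore $q\ge|A|/2$. □

The proof uses only that $U_k$ is a continuous nondecreasing function of $h_k$. The same lower bound thus holds for products $\prod_kh_k^{\alpha_k}$ with positive exponents, and for all additive value functions $\sum_k\varphi_k(h_k)$ with continuous nondecreasing $\varphi_k$.

## 4. Reduction to a Quasiconcave Master Problem

With a quasiconcave outer function, the number of components can be traded against their scaling. We will determine the rate of this exchange.

### 4.1. Piecewise concavification

We apply the exponential substitution of [7, 12] on short intervals, so that its slope stays bounded.

**Lemma 4.1.** *If $L>p$, then*

$$Q(p,n,\epsilon,L)\le p\left\lceil\frac{2p}{\epsilon\log(L/p)}\right\rceil.$$

*Proof:* Let $\gamma=\epsilon/p$ and $D=\gamma\log(L/p)$. Let $\psi(s)=\gamma e^{s/\gamma}$ for $s\le D$, continued affinely with slope $L/p$ for $s\ge D$. Cover $[-1,1]$ by $\lceil2/D\rceil$ intervals $[a,a+D]$. For each interval and each $j$, the function $h_{j,a}=p\,\psi(g_j-a)$ is convex, and $L$-Lipschitz on $X$.

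For $b\in[-1,1]^p$, let $a_j=a_j(b)$ be the left end of an interval containing $b_j$. Define

$$\Phi(z)=\inf_{b\in[-1,1]^p}\Big\{f(b)+\frac1p\sum_{j=1}^pe^{-(b_j-a_j)/\gamma}\,z_{j,a_j}\Big\}.$$

The coefficients of $z$ are nonnegative and sum to at most one. Hence $\Phi$ is concave, nondecreasing and 1-Lipschitz.

The function $s\mapsto e^{-(b_j-a_j)/\gamma}\psi(s-a_j)$ is positive and convex, with value $\gamma$ and slope 1 at $b_j$. It is therefore at least $\max\{s-b_j,0\}$. For $z=h(x)$, the expression in braces is thus at least

$$f(b)+\sum_j\max\{g_j(x)-b_j,0\}\ge F(x).$$

For $b=g(x)$ the expression equals $F(x)+\epsilon$. □

### 4.2. A plane without cancellation

Let $R=[\frac12,\frac9{16}]\times[\frac18,\frac14]$, $d^1=(2,1)$ and $d^2=(1,2)$. Given orthonormal $u^1,u^2\in\mathbb R^n$, we identify $\xi\in\mathbb R^2$ with $\xi_1u^1+\xi_2u^2$ and regard functions on $\mathbb R^n$ as functions of $\xi$. Under this identification, $R\subset X$.

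**Lemma 4.2.** *If $q\le n-1$, then $u^1,u^2$ can be chosen so that every subgradient $a\in\mathbb R^2$ of every $h_k$ at every $\xi\in R$ satisfies*

$$\langle a,d^1\rangle\ge0,\qquad\langle a,d^2\rangle\ge0. \tag{4.1}$$

*If $V_1,V_2$ are orthogonal subspaces of dimension at least $q$, we can take $u^i\in V_i$.*

*Proof:* Apply Lemma 2.2 at the origin to obtain $u^1$. Apply it again at $u^1/2$, with subgradients $a^k$, to obtain $u^2\perp u^1$. If $V_1,V_2$ are given, use them in these two steps. Then $\langle a^k,u^2\rangle\ge0$ and

$$\langle a^k,u^1/2\rangle\ge h_k(u^1/2)-h_k(0)\ge0.$$

Hence $h_k(\xi)\ge h_k(u^1/2)\ge h_k(0)$ for $\xi\in R$. A subgradient at $\xi$ therefore has nonnegative inner products with $\xi$ and with $\xi-(\frac12,0)$. These two vectors generate a cone containing $d^1$ and $d^2$, because $\xi_1/\xi_2\ge2$ and $(\xi_1-\frac12)/\xi_2\le\frac12$. □

Fix such a plane, and suppose the $h_k$ are $L$-Lipschitz on $X$. We next show that, at most points, a short step along $d^1+d^2$ outweighs the curvature of every $h_k$. Let

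$$R_\tau=\{\xi\mid\xi\pm\tau d^1\in R,\ \xi\pm\tau d^2\in R\}.$$

**Lemma 4.3.** *Let $\tau>0$ and $0<\sigma\le1/2$. For all $\xi\in R_\tau$ outside a set of area at most $q(\tau/\sigma)\log(1+3L\sigma\tau/\epsilon)$, and for all $w$ with $\|w\|\le1/2$,*

$$\tfrac12\big(h(\xi+\tau w)+h(\xi-\tau w)\big)\le h\big(\xi+\sigma\tau(d^1+d^2)\big)+\epsilon\mathbf 1. \tag{4.2}$$

*Proof:* Fix $k$ and put $D_i(\xi)=h_k(\xi)-h_k(\xi-\tau d^i)$. When both points are in $R$, we have $0\le D_i(\xi)\le3L\tau$ by (4.1). By convexity, $D_i$ is nondecreasing in the direction $d^i$.

Let $\xi\in R_\tau$. The convex hull of $\pm d^1,\pm d^2$ contains $w$, and the left side of (4.2) is convex in $w$. Hence

$$\tfrac12\big(h_k(\xi+\tau w)+h_k(\xi-\tau w)\big)\le h_k(\xi)+\tfrac12\max_i\{D_i(\xi+\tau d^i)-D_i(\xi)\}.$$

A subgradient $a$ at $\xi$ satisfies $\tau\langle a,d^i\rangle\ge D_i(\xi)$, so

$$h_k\big(\xi+\sigma\tau(d^1+d^2)\big)\ge h_k(\xi)+\sigma(D_1(\xi)+D_2(\xi)).$$

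Thus the $k$th inequality of (4.2) can fail only if, for some $i$,

$$D_i(\xi+\tau d^i)+\epsilon/\sigma>(1+2\sigma)\big(D_i(\xi)+\epsilon/\sigma\big). \tag{4.3}$$

Along a progression with step $\tau d^i$, the quantity $D_i+\epsilon/\sigma$ is nondecreasing and stays in $[\epsilon/\sigma,\ 3L\tau+\epsilon/\sigma]$. Since $\log(1+2\sigma)\ge\sigma$, at most

$$\nu=\sigma^{-1}\log(1+3L\sigma\tau/\epsilon)$$

points of the progression in $R_\tau$ satisfy (4.3). On each line parallel to $d^i$, the set of such points therefore has length at most $3\tau\nu$. The diameter of $R$ is below $1/6$, so (4.3) holds on a subset of $R_\tau$ of area at most $\tau\nu/2$. Sum over $i$ and $k$. □

### 4.3. An oscillating function

Now let $p=2$, $\delta=10\epsilon$ and

$$f(y)=\frac{y_1+y_2}2-\frac\delta4\cos\frac{y_1-y_2}\delta. \tag{4.4}$$

The partial derivatives of $f$ lie in $[1/4,3/4]$ and sum to one. Let $g_1,g_2$ be convex and 1-Lipschitz on $X$. Suppose $F=f\circ g$ has a quasiconcave $(\epsilon,L)$-reformulation $\Phi\circ h$ with $q\le n-1$. On the plane of Lemma 4.2, put $s=(g_1+g_2)/2$ and $\ell=g_1-g_2$. Let $R'$ be the rectangle concentric with $R$ with half its side lengths.

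**Lemma 4.4.** *Suppose $s$ and $\ell$ have 2-Lipschitz gradients on $R$, and $|\det(\nabla s,\nabla\ell)|\ge\kappa>0$ at some $\xi^*\in R'$. If $\epsilon\le10^{-6}\kappa^2$, then*

$$q\log(1+L)\ge10^{-11}\kappa^4/\epsilon.$$

*Proof:* Choose $w\perp\nabla s(\xi^*)$ with $\|w\|=1/2$ and $\beta=\langle\nabla\ell(\xi^*),w\rangle>0$. Since $\|\nabla s\|\le1$ and $\|\nabla\ell\|\le2$, we have $\kappa/2\le\beta\le1$. Put

$$r=\beta/100,\qquad\tau=\pi\delta/\beta,\qquad\sigma=\beta/200.$$

The assumption on $\epsilon$ gives $\tau\le r/20$. The disc of radius $r$ about $\xi^*$ lies in $R$, and on this disc

$$|\langle\nabla s,w\rangle|\le\beta/100,\qquad|\langle\nabla\ell,w\rangle-\beta|\le\beta/100. \tag{4.5}$$

Let $S$ be the square of side $r$ centered at $\xi^*$ with a side parallel to $w$. Every point within $3\tau$ of $S$ lies in the disc, so $S\subset R_\tau$. Let $G$ be the set of $\xi\in S$ for which $\ell(\xi)/\delta$ is within $\pi/10$ of $2\pi\mathbb Z$.

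On a segment crossing $S$ parallel to $w$, the phase $\ell/\delta$ grows at a rate within one percent of $2\pi/\tau$ per unit length. The segment contains at least $0.99r/\tau-1\ge0.94r/\tau$ complete periods, and each contributes a length of at least $\tau/10.1$ to $G$. Thus $G$ has area at least $r^2/11$.

Let $\xi\in G$ and $\xi'=\xi+\sigma\tau(d^1+d^2)$. By (4.5), the phases at $\xi\pm\tau w$ are within $0.11\pi$ of odd multiples of $\pi$. Therefore

$$F(\xi\pm\tau w)\ge s(\xi)-\frac{\pi\delta}{100}+0.94\,\frac\delta4.$$

Since $F$ is 1-Lipschitz and $\|\xi'-\xi\|\le5\sigma\tau=\pi\delta/40$, we also have

$$F(\xi')\le s(\xi)-0.95\,\frac\delta4+\frac{\pi\delta}{40}.$$

It follows that

$$\min_\pm F(\xi\pm\tau w)-F(\xi')>0.3\,\delta=3\epsilon. \tag{4.6}$$

Suppose (4.2) holds at $\xi$, and denote its left side by $z$. The coordinatewise minimum of $z$ and $h(\xi')$ belongs to the rectangle on which $\Phi$ is defined, and is within $\epsilon$ of $z$ in the maximum norm. Monotonicity, the Lipschitz condition and quasiconcavity give

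$$\Phi(h(\xi'))\ge\Phi(z)-\epsilon\ge\min_\pm\Phi(h(\xi\pm\tau w))-\epsilon.$$

Together with (2.2), this contradicts (4.6).

Hence $G$ lies in the exceptional set of Lemma 4.3. Since $3\sigma\tau<\epsilon$ and $\tau/\sigma=2000\pi\epsilon/\beta^2$, we obtain

$$\frac{\beta^2}{11\cdot10^4}\le q\,\frac{2000\pi\epsilon}{\beta^2}\log(1+L).$$

The assertion follows from $\beta\ge\kappa/2$. □

**Theorem 4.5.** *Let $\epsilon\le\min\{10^{-6},1/p\}$ and $L\ge\epsilon^{-2}$. Then, with constants depending only on $p$,*

$$Q(p,n,\epsilon,L)=\Theta\Big(\min\Big\{n,\ 1+\frac1{\epsilon\log L}\Big\}\Big).$$

*Proof:* Since $L\ge p^2$, Lemma 4.1 gives $Q\le p+4p^2/(\epsilon\log L)$. If $n>1/\epsilon$, this is also at most $(p+4p^2)n$. If $n\le1/\epsilon$, Lemma 2.1 applies and gives $Q\le n+1$.

For the lower bound it suffices to take $p=2$, because $\mathcal C(2,n)\subset\mathcal C(p,n)$. Use (4.4), and let $g_1,g_2$ be the norms of the projections onto orthogonal subspaces $V_1,V_2$ of dimension $\lfloor n/2\rfloor$. If $q\le n/2$, we can choose $u^i\in V_i$ in Lemma 4.2. Then $s=(\xi_1+\xi_2)/2$ and $\ell=\xi_1-\xi_2$ on $R$. Lemma 4.4 applies with $\kappa=1$ and gives $q\log(1+L)\ge10^{-11}/\epsilon$. Since also $q\ge1$, the bound follows. □

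If the constant may depend on $n$, the obstruction persists up to $q=n-1$.

**Theorem 4.6.** *For every $n\ge2$ there is $c_n>0$ with the following property. Let $\epsilon\le c_n$, let $f$ be given by (4.4), and let*

$$g_1(x)=\frac12\|x\|^2,\qquad g_2(x)=\frac1{3\sqrt n}\sum_{i=1}^ne^{x_i}.$$

*Then every quasiconcave $(\epsilon,L)$-reformulation of $f\circ g$ with fewer than $n$ components has $L\ge e^{c_n/\epsilon}$.*

*Proof:* On $X$, the gradients and Hessians of $g_1$ and $g_2$ have norm at most one. For an orthonormal pair $(u^1,u^2)$, let $J(\xi)$ be the Jacobian determinant of $(g_1,g_2)$ with respect to $\xi$. Then $|J|=|\det(\nabla s,\nabla\ell)|$.

Suppose $J$ vanishes on $R'$. Being analytic, it vanishes on $\mathbb R^2$, so $g_2$ is constant on circles about the origin. Put $a^i=(u^1_i,u^2_i)$. Then

$$\max_i\langle a^i,v\rangle=\lim_{t\to\infty}t^{-1}\log g_2(tv)$$

is the same for all unit vectors $v\in\mathbb R^2$. The polygon $\operatorname{conv}\{a^i\}$ is therefore a disc centered at the origin, which is possible only if every $a^i$ is zero. This contradicts $\sum_i\|a^i\|^2=2$.

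Thus $\max_{R'}|J|$ is a positive continuous function on the compact set of orthonormal pairs. Apply Lemma 4.4 with $\kappa$ equal to its minimum, and take $c_n$ sufficiently small. □

By Lemma 4.1, two components with $L=e^{O(1/\epsilon)}$ suffice for this function. For fixed $n$, allowing as many as $n-1$ components therefore changes only the constant in the exponent. With $n+1$ components, $L=O(n/\epsilon)$ suffices by Lemma 2.1.

## 5. Exact Representations

The hard functions above depend on $\epsilon$. We close with two fixed examples, for which no Lipschitz bound is imposed on the reformulation. By an *exact representation* of $F$ we mean an identity $F=\Phi\circ h$ on $X$, where $h$ is convex and $\Phi$ is continuous, nondecreasing and quasiconcave on an open rectangle containing $h(X)$.

Let $n\ge2$, write $x=(x',x_n)$, and let $H=\{x\mid x_n=0\}$.

**Lemma 5.1.** *Let $\Phi\circ h$ be an exact representation of $F(x)=\psi(x')+x_n$. Suppose $a,b\in H\cap\operatorname{int}X$ satisfy*

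(a) *$h(a)\ge h(0)$;*

(b) *$h_k(b)\le h_k(a)$ whenever $h_k(a)=h_k(0)$;*

(c) *$F((1-t)a)=F(a)+O(t^3)$ as $t\downarrow0$.*

*Then $F(b)\le F(a)$.*

*Proof:* Suppose $F(b)>F(a)$. By continuity, $z=h(b)-\beta\mathbf 1$ satisfies $\Phi(z)>F(a)$ for some $\beta>0$. By (c), the point $x(t)=(1-t)a+t^2e^n$ lies in $X$ and satisfies $F(x(t))>F(a)$ for small $t>0$. Quasiconcavity then gives $\Phi(z(t))>F(a)$, where

$$z(t)=t^{3/2}z+(1-t^{3/2})\,h(x(t)).$$

Since $h_k$ is convex and locally Lipschitz,

$$h_k(x(t))\le h_k(a)-t\,(h_k(a)-h_k(0))+O(t^2).$$

If $h_k(a)>h_k(0)$, then $z_k(t)\le h_k(a)-t(h_k(a)-h_k(0))+O(t^{3/2})$. Otherwise (a) and (b) give $z_k(t)\le h_k(a)-\beta t^{3/2}+O(t^2)$. Hence $z(t)\le h(a)$ for small $t$, and $\Phi(z(t))\le F(a)$, a contradiction. □

Let $r_i=i/(n+1)$ for $i=1,\dots,n$, and define the strictly increasing polynomial

$$\varphi(s)=\int_0^s\prod_{i=1}^n(t-r_i^2)^2\,dt.$$

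Then $f(y)=\varphi(y_1)+y_2$ and $g(x)=(\|x'\|^2,x_n)$ satisfy the assumptions of [4] with $p=2$.

**Theorem 5.2.** *The least number of components in an exact representation of $F(x)=\varphi(\|x'\|^2)+x_n$ is $n$.*

*Proof:* Suppose $q\le n-1$. Lemma 2.2 gives a unit vector $u\in H$ with $h(ru)\ge h(0)$ for $r\ge0$. By convexity, the set $\{r\in[0,1]\mid h_k(ru)=h_k(0)\}$ is an interval $[0,\rho_k]$. Some $r_i$ differs from all of $\rho_1,\dots,\rho_q$.

Let $a=r_iu$ and $b=ru$, with $r$ slightly larger than $r_i$. Conditions (a) and (b) hold by the choice of $u$ and $r_i$. Condition (c) holds because $\varphi'$ has a double zero at $r_i^2$. But $F(b)>F(a)$, contrary to Lemma 5.1.

Conversely, $\varphi'\ge0$ everywhere and $\varphi''\ge0$ on $[1,\infty)$. Hence $F(x)+C\|x'\|^2$ is convex on $\mathbb R^n$ for some $C>0$. Let $v^1,\dots,v^n$ be the vertices of a simplex containing the unit ball of $\mathbb R^{n-1}$, with barycentric coordinates $\alpha_i$. Put

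$$h_i(x)=F(x)+C\|x'\|^2-2C\langle v^i,x'\rangle,\qquad\Phi(z)=\min_{\|b\|\le1}\Big\{C\|b\|^2+\sum_i\alpha_i(b)z_i\Big\}.$$

Then $\Phi$ is concave and nondecreasing on $\mathbb R^n$, and on $X$ we have $\Phi(h(x))=F(x)+C\min_b\|x'-b\|^2=F(x)$. □

For $p=3$, a single polynomial $f$ serves in all odd dimensions. Let $n=2m+1$ and $x=(x^1,x^2,x_n)$ with $x^1,x^2\in\mathbb R^m$. Put

$$f(y)=(y_1y_2-2)^3+y_3,\qquad g(x)=(1+\|x^1\|,\ 1+\|x^2\|,\ x_n). \tag{5.1}$$

This $f$ is strictly increasing where $y_1,y_2>0$.

**Theorem 5.3.** *Every exact representation of the function $f\circ g$ given by (5.1) has more than $m$ components.*

*Proof:* Suppose $q\le m$. Fix subgradients of the $h_k$ at the origin, and apply Lemma 2.2 in each of the two blocks. We obtain unit vectors $u^1,u^2$ with $h(\xi_1u^1+\xi_2u^2)\ge h(0)$ for all $\xi\ge0$.

The arc given by $(1+\xi_1)(1+\xi_2)=2$, $\xi>0$, lies in $H\cap\operatorname{int}X$. Each of its points satisfies (a) and (c), and $F=0$ on it. Since the arc is infinite, two distinct points $a,a'$ on it have the same set $\{k\mid h_k=h_k(0)\}$. Their midpoint $b$ satisfies (b) by convexity. However, $(1+\xi_1)(1+\xi_2)>2$ at $b$, so $F(b)>F(a)$, contrary to Lemma 5.1. □

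These results show that the generality of [4] cannot be obtained cheaply from the earlier classes, even when $p=2$. Our bounds concern the size and scaling of reformulations, and are not lower bounds on the running time of arbitrary algorithms. We have not optimized their dependence on $p$, and the case $q=n$, between Theorem 4.6 and Lemma 2.1, remains open.
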